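\documentclass[a4paper,12pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Me}{\mathrm{Me}}
\newcommand{\Mee}{\widehat{\mathrm{Me}}}
\newcommand{\Fe}{\widehat{F}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\1}{\mathbf 1}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HW}{\mathcal A_{W_n}}
\newcommand{\HC}{\mathcal A_{C_R}}
\newcommand{\Hmed}{\mathcal A_{\mathrm{med}}}
\newcommand{\lmed}{\widehat\lambda_n^{\mathrm{med}}}
\newcommand{\lstd}{\widehat\lambda_n^{\mathrm{std}}}
\renewcommand{\P}{\mathrm{P}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{An elementary proof of asymptotic normality for the median-based
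intensity estimator of a determinantal point process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Biscio and Coeurjolly obtained a central limit theorem for a median-based
estimator of the intensity of a stationary determinantal point process with
compactly supported kernel. We derive their theorem from one Fourier
inversion, Chebyshev's inequality and the normal approximation of the binomial
distribution. The argument also shows that their assumption on the density at
the median always holds, and that the limiting variance is $\pi/2$ times that
of the standard estimator.
\end{abstract}

\section{Introduction}

In many spatial datasets, such as maps of trees or of cell nuclei, the points
tend to keep away from each other. Determinantal point processes (DPPs), which
go back to \citet{macchi}, are tractable models for such patterns. Their
probabilistic theory is presented by \citet{hough} and their statistical use
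by \citet{lmr}.

The first quantity to estimate in a stationary model is the intensity
$\lambda$. The usual estimator divides the total count by the volume of the
window, and so reacts to any area with spurious or missing points.
\citet{coeurjolly} proposed instead to cut the window into cells and to take
the median of the jittered cell counts. The main theorem of
\citet[Proposition~8]{bc} states that this estimator is asymptotically normal
for DPPs with compactly supported kernel.

Their proof, the only one we know, checks the hypotheses of a general theorem
of \citet[Theorem~4.3]{coeurjolly}. That theorem rests on a Bahadur
representation, a blocking argument under $\alpha$-mixing, and a multivariate
central limit theorem for mixing fields applied inside a cell. Checking its
hypotheses involves the Brillinger mixing of DPPs \citep{bl}, the Poisson
approximation bounds of \citet{zh}, and an extra assumption $\Hmed$ on the
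density at the median. Mixing bounds for more general DPPs have since been
obtained by \citet{pdl}.

The proof given here uses none of these results. A count is a sum of
independent Bernoulli variables, so Fourier inversion shows that its jittered
version has an almost Gaussian density. Removing a layer of fixed width from
each cell makes the counts independent, and rarely changes whether a cell
falls below the median. The distribution function of the sample median is then,
asymptotically, a binomial tail probability. As by-products, $\Hmed$ can be
dropped, and a normalizing sequence which Biscio and Coeurjolly conjectured to
have no limit is seen to converge.

The individual ideas are not new. The local limit theorem for determinantal
counts is due to \citet{fl}, who use log-concavity; we reprove it by the
classical Fourier method \citep[Section~XV.5]{feller}. Eroding the cells is
Bernstein's blocking device, and \citet{coeurjolly} already compares a cell
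with its erosion. Here the eroded cells are exactly independent, and
Chebyshev's inequality replaces his multivariate limit theorem. The passage
from the empirical distribution function to the median is the textbook one for
independent samples \citep[Section~2.3.3]{serfling}.

Section~\ref{sec:dpp} gathers the properties of DPPs that we need.
Section~\ref{sec:est} states the theorem, Proposition~\ref{prop:median},
followed by two complements on the bias and on the shape of the cells.
Section~\ref{sec:conclusion} concludes, and the Appendix contains the main
proofs.

\section{Stationary determinantal point processes}\label{sec:dpp}

\subsection{Definition and basic facts}

Let $\bX$ be a simple point process on $\R^d$, $d\geq1$, and write $|x|$ for
the maximum norm of $x\in\R^d$. For a bounded Borel set $S$, let $|S|$ be its
volume and $N(S)$ the number of points of $\bX$ in $S$. The process $\bX$ is a
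stationary DPP with kernel $C:\R^d\to\R$ when its product densities are
\[
  \rho_l(x_1,\dots,x_l)=\det\big[C(x_i-x_j)\big]_{1\le i,j\le l},
  \qquad l\geq 1.
\]
Let $\F(C)(t)=\int C(x)e^{-2i\pi x\cdot t}\dd x$. Throughout the paper, $\bX$
is such a process and its kernel satisfies the assumption of \citet{bc}.
\medskip

\noindent\textbf{Assumption} $\HC$. The function $C$ is symmetric and
continuous, $C(0)=\lambda>0$, $0\le\F(C)<1$, and $C$ vanishes on $\{|x|>R\}$
for some $R>0$.
\medskip

We take two standard facts from \citet[Lemma~4.2.6 and Theorem~4.5.3]{hough}.
\begin{itemize}
\item[(F1)] The distribution of a DPP is determined by its product densities.
\item[(F2)] $N(S)$ is distributed as a sum $\sum_{j\ge1}B_j$ of independent
Bernoulli variables, whose parameters $\beta_j\in[0,1]$ are the eigenvalues of
the kernel $C(x-y)$ on $L^2(S)$.
\end{itemize}
The second is Fredholm's expansion
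$\E z^{N(S)}=\sum_{l\ge0}\frac{(z-1)^l}{l!}\int_{S^l}\rho_l
=\prod_j(1-\beta_j+\beta_jz)$.

Since $\int\F(C)=C(0)=\lambda>0$, Plancherel's identity gives
\[
  \sigma^2:=\lambda-\int_{\R^d}C^2=\int_{\R^d}\F(C)\big(1-\F(C)\big)>0 .
\]
The expressions of $\rho_1$ and $\rho_2$ yield $\E N(S)=\lambda|S|$ and
\[
  \Var N(S)=\int_S\Big(\lambda-\int_SC(x-y)^2\dd y\Big)\dd x .
\]
Let $S^-$ be the set of points at distance greater than $R$ from the
complement of $S$. The outer integrand lies in $[\sigma^2,\lambda]$ and equals
$\sigma^2$ on $S^-$, so
\begin{equation}\label{eq:var}
  \sigma^2|S|\le\Var N(S)\le\sigma^2|S^-|+\lambda|S\setminus S^-|
  \le\lambda|S| .
\end{equation}

\subsection{Finite range of dependence}

The next property is Proposition~4 of \citet{bc}. It can be read off the
product densities.

\begin{proposition}\label{prop:indep}
Let $A_1,\dots,A_m$ be bounded Borel sets such that $|x-y|>R$ whenever
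$x\in A_i$, $y\in A_j$ and $i\ne j$. Then $\bX\cap A_1,\dots,\bX\cap A_m$ are
independent.
\end{proposition}

\begin{proof}
For points of $A=\bigcup_iA_i$, grouped according to the set containing them,
the matrix $[C(x_i-x_j)]$ is block diagonal. Its determinant is the product of
those of the blocks, which is the product density of a union of independent
copies of $\bX\cap A_1,\dots,\bX\cap A_m$. By (F1), this union is distributed
as $\bX\cap A$.
\end{proof}

\subsection{On the density of a jittered count}

Let $\varphi$ and $\Phi$ be the standard normal density and distribution
function, and let $U$ be uniform on $[0,1]$ and independent of $\bX$. The
variable $N(S)+U$ has density $t\mapsto\P(N(S)=\lfloor t\rfloor)$. The
following form of the theorem of \citet{fl} is proved in the Appendix.

\begin{proposition}\label{prop:local}
Let $S_n$ be bounded Borel sets with $|S_n|\to\infty$, and let
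$v_n=\Var N(S_n)$. The density
\[
  f_n(y)=\sqrt{v_n}\;
  \P\big(N(S_n)=\lfloor\lambda|S_n|+y\sqrt{v_n}\rfloor\big)
\]
of $Y_n=(N(S_n)+U-\lambda|S_n|)/\sqrt{v_n}$ converges to $\varphi$ uniformly
on $\R$. In particular, $Y_n\to\mathcal N(0,1)$ in distribution.
\end{proposition}

\section{Estimators of the intensity}\label{sec:est}

The process is observed in windows $W_n$ of the following form.
\medskip

\noindent\textbf{Assumption} $\HW$. The window $W_n$ is the union of the cells
$C_{n,k}=c_n^{1/d}\big(k+[-\frac12,\frac12)^d\big)$, where $k$ ranges over a
set $\mathcal K_n\subset\Z^d$ with $k_n$ elements. Both $k_n$ and $c_n$ tend
to infinity.
\medskip

Thus $|W_n|=k_nc_n$, and no relation between $k_n$ and $c_n$ is imposed.
\citet{bc} leave the shape of the cells implicit. These cubes are the cells of
the theorem of \citet{coeurjolly} on which their proof relies.
Section~\ref{sec:shape} extends the result to all cells with negligible
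boundary, and shows that it is false without some condition on the shape.

\subsection{Standard estimator}

Let $\lstd=N(W_n)/|W_n|$. Under $\HW$ we have $|W_n^-|/|W_n|\to1$, so
\eqref{eq:var} and Proposition~\ref{prop:local} give
$\sqrt{|W_n|}(\lstd-\lambda)\to\mathcal N(0,\sigma^2)$ in distribution. This
known result \citep{soshnikov} will serve for comparison.

\subsection{Median-based estimator}

Let the variables $U_k$ be uniform on $[0,1]$, independent of each other and
of $\bX$. Set $Z_{n,k}=N(C_{n,k})+U_k$ and $\bZ=(Z_{n,k},k\in\mathcal K_n)$,
and define
\[
  \Fe(t)=\frac1{k_n}\sum_{k\in\mathcal K_n}\1\{Z_{n,k}\le t\},\quad
  \Mee(\bZ)=\inf\{t:\Fe(t)\ge\tfrac12\},\quad
  \lmed=\frac{\Mee(\bZ)}{c_n}.
\]
Let $Z$ have the common distribution of the $Z_{n,k}$, which depends on $n$.
We write $F_Z$ for its distribution function,
$f_Z(t)=\P(N(C_{n,0})=\lfloor t\rfloor)$ for its density and
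$\Me_Z=\inf\{t:F_Z(t)\ge1/2\}$ for its median. Finally, let
\[
  s_n=\sqrt{c_n}\,f_Z(\Me_Z).
\]

\begin{proposition}\label{prop:median}
Under $\HW$ and $\HC$, we have $s_n\to(2\pi\sigma^2)^{-1/2}$ as $n\to\infty$,
and the following statements hold.
\begin{itemize}
\item[(a)] In distribution,
\[
  \sqrt{|W_n|}\,s_n\Big(\frac{\Mee(\bZ)}{c_n}-\frac{\Me_Z}{c_n}\Big)
  \to\mathcal N(0,1/4).
\]
\item[(b)] $\Me_Z-\lambda c_n=o(\sqrt{c_n})$.
\item[(c)] Whenever $\sqrt{k_n}(\Me_Z-\lambda c_n)/\sqrt{c_n}\to0$, we have,
in distribution,
\[
  2\sqrt{|W_n|}\,s_n\big(\lmed-\lambda\big)\to\mathcal N(0,1).
\]
\end{itemize}
\end{proposition}

Statements (a)--(c) are those of \citet[Proposition~8]{bc}, who also assume
$\Hmed$, namely $\liminf s_n>0$. This assumption is therefore automatic, and
$s_n$ has a limit, contrary to their conjecture.

The condition in (c) can be made explicit by the Berry--Esseen inequality,
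which \citet{ms} use in the same way for the median of means of independent
data. Finer expansions of jittered medians are known for the Poisson and
negative binomial distributions \citep{crt,ouimet}.

\begin{proposition}\label{prop:bias}
Under $\HW$ and $\HC$, $\Me_Z-\lambda c_n=\mathcal O(1)$. Hence, if
$k_n/c_n\to0$, then in distribution
\[
  \sqrt{|W_n|}\big(\lmed-\lambda\big)\to\mathcal N(0,\pi\sigma^2/2).
\]
\end{proposition}

This is the limit found by \citet{coeurjolly} for Cox processes. The limiting
standard deviations of $\lmed$ and $\lstd$ are in the ratio
$\sqrt{\pi/2}\approx1.25$, in line with the ratios of about $1.2$ to $1.3$ in
the simulations of \citet[Table~1]{bc}. Since $\sigma^2<\lambda$, confidence
intervals based on the Poisson value $\pi\lambda/2$ are asymptotically
conservative, as those authors expected.

\subsection{On the shape of the cells}\label{sec:shape}

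To allow other cells, only one inequality in the proof needs a different
justification. It comes from the negative association of DPPs, which is not
needed for cubes.

\begin{proposition}\label{prop:shape}
In $\HW$, replace the cubes by $k_n$ disjoint translates of an arbitrary
bounded Borel set $C_{n,0}$ of volume $c_n$.
\begin{itemize}
\item[(i)] Statement (b) still holds. If $|C_{n,0}^-|/c_n\to1$, then
Propositions~\ref{prop:median} and~\ref{prop:bias} hold in full.
\item[(ii)] Without this condition, (a) and (c) can fail.
\end{itemize}
\end{proposition}

\section{Conclusion}\label{sec:conclusion}

For a DPP with compactly supported kernel, the median of the jittered counts
behaves asymptotically like the median of an independent Gaussian sample. When
$k_n=o(c_n)$, its efficiency relative to the standard estimator is $2/\pi$,
whatever the kernel. These statements concern limiting distributions; we have
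not studied the convergence of moments. Like Biscio and Coeurjolly, we leave
aside kernels with unbounded support, for which eroded cells need not be
independent.

\section*{Appendix}

The first two proofs below establish the main theorem. The last two concern
only the complements.

\subsection*{Proof of Proposition~\ref{prop:local}}

Apply (F2) to $S_n$ and put $w_j=\beta_j(1-\beta_j)$. Then
$\sum_jw_j=v_n$, which tends to infinity by \eqref{eq:var}. The characteristic
function $\chi_j$ of $B_j-\beta_j$ satisfies
\begin{align*}
  |\chi_j(t)|^2&=1-4w_j\sin^2(t/2)\le e^{-4w_jt^2/\pi^2}
  &&\text{for }|t|\le\pi,\\
  \log\chi_j(t)&=-w_jt^2/2+\mathcal O(w_j|t|^3)
  &&\text{for }|t|\le1 .
\end{align*}
The second line is Taylor's formula, and its constant is absolute because
$\E|B_j-\beta_j|^3\le w_j\le1/4$. Hence the characteristic function
$\psi_n(t)=\prod_j\chi_j(t/\sqrt{v_n})$ of
$(N(S_n)-\lambda|S_n|)/\sqrt{v_n}$ converges pointwise to $e^{-t^2/2}$, and
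$|\psi_n(t)|\le e^{-2t^2/\pi^2}$ for $|t|\le\pi\sqrt{v_n}$.

Given $y\in\R$, let
$y'=(\lfloor\lambda|S_n|+y\sqrt{v_n}\rfloor-\lambda|S_n|)/\sqrt{v_n}$. Fourier
inversion on $\Z$ and on $\R$ gives
\[
  f_n(y)=\frac1{2\pi}\int_{|t|\le\pi\sqrt{v_n}}e^{-ity'}\psi_n(t)\dd t,
  \qquad
  \varphi(y')=\frac1{2\pi}\int_\R e^{-ity'}e^{-t^2/2}\dd t .
\]
As $|\varphi(y)-\varphi(y')|\le|y-y'|\le v_n^{-1/2}$, we obtain
\[
  \sup_y|f_n(y)-\varphi(y)|\le v_n^{-1/2}+\frac1{2\pi}\int_\R
  \big|\psi_n(t)\1\{|t|\le\pi\sqrt{v_n}\}-e^{-t^2/2}\big|\dd t ,
\]
which tends to $0$ by dominated convergence. Convergence in distribution
follows from Scheff\'e's lemma. \qed

\subsection*{Proof of Proposition~\ref{prop:median}}

We use Proposition~\ref{prop:local} with $S_n=C_{n,0}$. Since
$|C_{n,0}^-|/c_n\to1$, \eqref{eq:var} gives $v_n/c_n\to\sigma^2$.
\medskip

\noindent\emph{Step 1: statement (b) and the limit of $s_n$.}
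As $Y_n\to\mathcal N(0,1)$, its median $m_n=(\Me_Z-\lambda c_n)/\sqrt{v_n}$
tends to $0$, which is (b). Since $f_n\to\varphi$ uniformly,
\begin{equation}\label{eq:flat}
  \sqrt{v_n}\,f_Z(t)\to\varphi(0)
  \quad\text{uniformly for }|t-\Me_Z|\le r_n,
  \quad\text{whenever }r_n=o(\sqrt{c_n}).
\end{equation}
In particular, $s_n\sim\varphi(0)\sqrt{c_n/v_n}\to(2\pi\sigma^2)^{-1/2}$.
\medskip

\noindent\emph{Step 2: comparison with a binomial variable.}
We show that, for every sequence $t_n=\lambda c_n+o(\sqrt{c_n})$,
\begin{equation}\label{eq:ecdf}
  \sqrt{k_n}\big(\Fe(t_n)-F_Z(t_n)\big)\to\mathcal N(0,1/4)
\end{equation}
in distribution. Consider the indicators
\[
  I_k=\1\{Z_{n,k}-t_n\le0\},\qquad
  J_k=\1\{N(C_{n,k}^-)-\lambda|C_{n,k}^-|\le0\}.
\]
With $L_k=C_{n,k}\setminus C_{n,k}^-$, the two quantities whose signs are
tested differ by
\[
  D_k=N(L_k)-\lambda|L_k|+U_k+\lambda c_n-t_n,
\]
and \eqref{eq:var} gives
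$\E D_k^2\le\lambda|L_k|+(1+|\lambda c_n-t_n|)^2=o(v_n)$. If $I_k\ne J_k$, then
$|Z_{n,k}-t_n|\le|D_k|$. So for every $\varepsilon>0$, by Chebyshev's
inequality,
\[
  \delta_n:=\P(I_k\ne J_k)\le
  \P\big(|Z-t_n|\le\varepsilon\sqrt{v_n}\big)
  +\frac{\E D_k^2}{\varepsilon^2v_n}\to2\Phi(\varepsilon)-1 .
\]
Hence $\delta_n$, which does not depend on $k$, tends to $0$. As
$\E I_k=F_Z(t_n)\to1/2$, it follows that $\E J_k\to1/2$.

By Proposition~\ref{prop:indep} and stationarity, the $J_k$ are independent
and identically distributed. Their sum is binomial, and so
$k_n^{-1/2}\sum_k(J_k-\E J_k)\to\mathcal N(0,1/4)$. Once $c_n^{1/d}>R$, the
same proposition shows that $I_k-J_k$ and $I_l-J_l$ are independent unless
$|k-l|\le1$. For each $k$ this leaves at most $3^d$ covariances, each at most
$\delta_n$ by the Cauchy--Schwarz inequality. Therefore
\begin{equation}\label{eq:error}
  \Var\Big(k_n^{-1/2}\sum_{k\in\mathcal K_n}(I_k-J_k)\Big)
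  \le3^d\delta_n\to0,
\end{equation}
which proves \eqref{eq:ecdf}.
\medskip

\noindent\emph{Step 3: statements (a) and (c).}
The left-hand side of (a) is
$T_n=\sqrt{k_n}\,f_Z(\Me_Z)\,(\Mee(\bZ)-\Me_Z)$. Fix $x\in\R$ and let
\[
  t_n=\Me_Z+\frac{x}{\sqrt{k_n}\,f_Z(\Me_Z)}
     =\Me_Z+\frac{x}{s_n}\sqrt{\frac{c_n}{k_n}} .
\]
By Step 1, both $t_n-\Me_Z$ and $t_n-\lambda c_n$ are $o(\sqrt{c_n})$. Since
$F_Z(\Me_Z)=1/2$, \eqref{eq:flat} gives
\[
  x_n:=\sqrt{k_n}\big(F_Z(t_n)-\tfrac12\big)
  =\sqrt{k_n}\int_{\Me_Z}^{t_n}f_Z(t)\dd t\to x .
\]
Now $\Mee(\bZ)\le t_n$ if and only if $\Fe(t_n)\ge1/2$. Thus, by
\eqref{eq:ecdf},
\[
  \P(T_n\le x)=\P\Big(\sqrt{k_n}\big(\Fe(t_n)-F_Z(t_n)\big)\ge-x_n\Big)
  \to\Phi(2x),
\]
which is (a). Finally, the left-hand side of (c) equals
$2T_n+2s_n\sqrt{k_n}(\Me_Z-\lambda c_n)/\sqrt{c_n}$. Under the condition in
(c), the second term tends to $0$ because $s_n$ is bounded. \qed

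\subsection*{Proof of Proposition~\ref{prop:bias}}

For independent centred variables $\xi_j$ with total variance $v$, the
Berry--Esseen inequality \citep[Section~XVI.5]{feller} states that the
distribution function of $v^{-1/2}\sum_j\xi_j$ is uniformly within
$6v^{-3/2}\sum_j\E|\xi_j|^3$ of $\Phi$. It extends from finite sums to series
by taking limits. For $\xi_j=B_j-\beta_j$ the bound is at most $6v_n^{-1/2}$.
Since
\[
  \P(N(C_{n,0})\le\Me_Z-1)\le F_Z(\Me_Z)=\tfrac12\le\P(N(C_{n,0})\le\Me_Z),
\]
we get $|\Phi(m_n)-1/2|\le7v_n^{-1/2}$. Hence
$\Me_Z-\lambda c_n=m_n\sqrt{v_n}$ is bounded. If $k_n/c_n\to0$, then (c)
applies, and the result follows from $(2s_n)^{-2}\to\pi\sigma^2/2$. \qed

\subsection*{Proof of Proposition~\ref{prop:shape}}

For any shape, $\sigma^2\le v_n/c_n\le\lambda$. Step 1 therefore still gives
(b) and \eqref{eq:flat}, and shows that $s_n$ stays away from $0$ and
$\infty$. Apart from \eqref{eq:ecdf}, this is all that Step 3 uses. The proof
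that $\Me_Z-\lambda c_n=\mathcal O(1)$ is also unchanged.

(i) If $|C_{n,0}^-|/c_n\to1$, only \eqref{eq:error} needs a new argument.
Negative association (\citealp[Theorem~3.7]{lyons};
\citealp[Theorem~1.4]{ghosh}) implies that $\Cov(h(N(A)),h(N(B)))\le0$ for
disjoint bounded Borel sets $A,B$ and bounded monotone $h$. Take
$h(m)=\P(m+U\le t_n)$. For $k\ne l$, the variable $J_k$ is independent of
$(I_l,J_l)$ by Proposition~\ref{prop:indep}, so
\[
  \Cov(I_k-J_k,I_l-J_l)=\Cov(I_k,I_l)
  =\Cov\big(h(N(C_{n,k})),h(N(C_{n,l}))\big)\le0 .
\]
Thus \eqref{eq:error} holds with $1$ in place of $3^d$.

(ii) Let $d=2$ and $C(x)=(1-2|x^1|)_+(1-2|x^2|)_+$ for $x=(x^1,x^2)$. Then
$0\le\F(C)\le1/4$, and $\HC$ holds with $R=1/2$. Take as cells the strips
$C_{n,k}=[k,k+1)\times[0,n)$ for $0\le k<k_n$, where $k_n\to\infty$ and
$k_n=o(n)$. Here $c_n=n$, so the condition in (c) holds.

Cutting into unit squares writes $(N(C_{n,0}),N(C_{n,1}))$ as a sum of $n$
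terms of a stationary $1$-dependent sequence with finite moments. Such a sum,
centred and divided by $\sqrt n$, is asymptotically Gaussian with the limiting
covariance matrix \citep{hr}. The limiting correlation $r$ is negative, because
\[
  \Cov\big(N(C_{n,0}),N(C_{n,1})\big)
  \le-n\int_{[0,1)^2}\int_{[1,2)\times[0,1)}C(x-y)^2\dd y\dd x .
\]
Also $r\ge-1/2$, since this bound holds for the lag-one correlation of any
stationary $1$-dependent sequence, here $(N(C_{n,k}))_{k\in\Z}$.

Two jointly Gaussian standard variables with correlation $r$ are both negative
with probability $1/4+\arcsin(r)/(2\pi)$. Hence, for
$t_n=\lambda c_n+o(\sqrt{c_n})$,
\[
  \Var\Big(k_n^{-1/2}\sum_kI_k\Big)\to
  \tau^2=\frac14+\frac{\arcsin r}{\pi}\in\Big[\frac1{12},\frac14\Big).
\]
For a uniformly bounded array with $1$-dependent rows, convergence of this
variance to a positive limit implies asymptotic normality \citep{berk}. So
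\eqref{eq:ecdf} holds with $\tau^2$ in place of $1/4$. Step 3 then gives the
limits $\mathcal N(0,\tau^2)$ in (a) and $\mathcal N(0,4\tau^2)$ in (c), which
differ from the stated ones. \qed

\begin{thebibliography}{99}
\small

\bibitem[Berk(1973)]{berk}
K.~N. Berk. A central limit theorem for $m$-dependent random variables with
unbounded $m$. \emph{Annals of Probability}, 1:352--354, 1973.

\bibitem[Biscio and Coeurjolly(2016)]{bc}
C.~A.~N. Biscio and J.-F. Coeurjolly. Standard and robust intensity parameter
estimation for stationary determinantal point processes. \emph{Spatial
Statistics}, 18:24--39, 2016. Numbering as in arXiv:1603.07460.

\bibitem[Biscio and Lavancier(2016)]{bl}
C.~A.~N. Biscio and F.~Lavancier. Brillinger mixing of determinantal point
processes and statistical applications. \emph{Electronic Journal of
Statistics}, 10:582--607, 2016.

\bibitem[Coeurjolly(2017)]{coeurjolly}
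J.-F. Coeurjolly. Median-based estimation of the intensity of a spatial point
process. \emph{Annals of the Institute of Statistical Mathematics},
69:303--331, 2017. Numbering as in arXiv:1410.1448.

\bibitem[Coeurjolly and Rousseau-Tr\'epanier(2020)]{crt}
J.-F. Coeurjolly and J.~Rousseau-Tr\'epanier. The median of a jittered Poisson
distribution. \emph{Metrika}, 83, 2020. arXiv:1901.05367.

\bibitem[Feller(1971)]{feller}
W.~Feller. \emph{An Introduction to Probability Theory and Its Applications},
volume~II. Wiley, second edition, 1971.

\bibitem[Forrester and Lebowitz(2014)]{fl}
P.~J. Forrester and J.~L. Lebowitz. Local central limit theorem for
determinantal point processes. \emph{Journal of Statistical Physics},
157:60--69, 2014.

\bibitem[Ghosh(2015)]{ghosh}
S.~Ghosh. Determinantal processes and completeness of random exponentials: the
critical case. \emph{Probability Theory and Related Fields}, 163:643--665,
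2015.

\bibitem[Hoeffding and Robbins(1948)]{hr}
W.~Hoeffding and H.~Robbins. The central limit theorem for dependent random
variables. \emph{Duke Mathematical Journal}, 15:773--780, 1948.

\bibitem[Hough et~al.(2009)]{hough}
J.~B. Hough, M.~Krishnapur, Y.~Peres and B.~Vir\'ag. \emph{Zeros of Gaussian
Analytic Functions and Determinantal Point Processes}. American Mathematical
Society, 2009.

\bibitem[Lavancier et~al.(2015)]{lmr}
F.~Lavancier, J.~M{\o}ller and E.~Rubak. Determinantal point process models
and statistical inference. \emph{Journal of the Royal Statistical Society,
Series B}, 77:853--877, 2015.

\bibitem[Lyons(2014)]{lyons}
R.~Lyons. Determinantal probability: basic properties and conjectures. In
\emph{Proceedings of the International Congress of Mathematicians}, volume~IV,
2014. arXiv:1406.2707.

\bibitem[Macchi(1975)]{macchi}
O.~Macchi. The coincidence approach to stochastic point processes.
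\emph{Advances in Applied Probability}, 7:83--122, 1975.

\bibitem[Minsker and Strawn(2017)]{ms}
S.~Minsker and N.~Strawn. Distributed statistical estimation and rates of
convergence in normal approximation. arXiv:1704.02658, 2017.

\bibitem[Ouimet(2023)]{ouimet}
F.~Ouimet. A refined continuity correction for the negative binomial
distribution and asymptotics of the median. \emph{Metrika}, 86, 2023.
arXiv:2103.08846.

\bibitem[Poinas et~al.(2019)]{pdl}
A.~Poinas, B.~Delyon and F.~Lavancier. Mixing properties and central limit
theorem for associated point processes. \emph{Bernoulli}, 25:1724--1754, 2019.

\bibitem[Serfling(1980)]{serfling}
R.~J. Serfling. \emph{Approximation Theorems of Mathematical Statistics}.
Wiley, 1980.

\bibitem[Soshnikov(2002)]{soshnikov}
A.~Soshnikov. Gaussian limit for determinantal random point fields.
\emph{Annals of Probability}, 30:171--187, 2002.

\bibitem[Zacharovas and Hwang(2010)]{zh}
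V.~Zacharovas and H.-K. Hwang. A Charlier--Parseval approach to Poisson
approximation and its applications. \emph{Lithuanian Mathematical Journal},
50:88--119, 2010.

\end{thebibliography}

\end{document}
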